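\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{propo}{Proposition}[section]
\newtheorem{thm}[propo]{Theorem}
\newtheorem{lem}[propo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\MI}{\overline{\mathcal{I}}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ty}{\mathcal{A}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lh}{\widehat{\Lambda}}

\title{Information Limits of Coded Apertures for Sparse Scenes\\ under Photon Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to first order, the largest mutual information that a cyclic coded aperture can collect from a field of point sources when the sensor records Poisson counts. The scene has $n$ independent cells and $k$ sources on average, where $k\to\infty$ and $k=o(n)$. The exposure is any constant multiple of $k\log(n/k)$, and the source brightness has any distribution bounded away from zero and infinity. On-off masks attain the optimum over all gray-scale masks. A growing background leads to the transmissivity predicted by Gaussian noise models. A bounded background leads to a different formula, which can be larger by an arbitrarily large factor. For equally bright sources with no background, and exposures too short to reveal the whole scene, every optimal mask shows each pixel about $1.338$ sources on average. This number jumps to infinity at a critical background. For $k=n^{o(1)}$, finitely many brightness levels, constant background and a known thin margin of the scene, an $O(n\log n)$ decoder attains the exposure threshold for exact recovery.
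\end{abstract}

\section{Introduction}

Coded apertures were introduced to image the X-ray sky. In that setting the scene is a collection of point sources of unequal brightness, and the sensor counts individual photons. Opening more of the mask admits more photons from each source, but it also raises the shot noise that the sources impose on one another. The designer must decide how much of the mask to open, and in what pattern.

Yedidia, Thrampoulidis and Wornell \cite{YTW} proposed mutual information as the criterion for this decision. They model both scene and noise as Gaussian. For random on-off masks, with thermal noise power $W$ and scene power $J$, they find the best transmissivity to be
\begin{equation}\label{eq:pstar}
p^\star=\frac{\sqrt W}{\sqrt W+\sqrt{W+J}} .
\end{equation}
When only shot noise is present, \eqref{eq:pstar} closes the aperture completely. So the Gaussian model shows that shot noise favors low transmissivity, but it does not say where the decrease should stop.

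In this paper, we solve the design problem asymptotically for sparse scenes with Poisson counts. The optimization is over all cyclic masks, on-off or gray, in any fixed dimension. Theorem~\ref{thm:main} gives the maximal information in terms of the brightness distribution, the background and the exposure. It holds for every number of sources $k$ with $k\to\infty$ and $k=o(n)$, where $n$ is the number of scene cells.

The main difficulty is that all sources are encoded by shifts of one pattern. A good mask may have only about $n/k$ holes, and then it can have far less entropy than the scene. A union bound over scenes, as used for matrices with independent entries, is not available. We instead confine the holes to a thin strip and identify the sources one at a time in a sweep across the scene. Each brightness level is swept with its own delay, and a fixed-point argument shows that suitable delays meet the upper bound.

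Earlier analyses of the open fraction of a mask use signal-to-noise ratios \cite{Fen,Zand,Skin}. Ajjanagadde et al.\ \cite{ATYW} extend \cite{YTW} to general scene spectra and obtain masks that are optimal up to a constant factor in exposure. They use linear estimation, so only the first two moments of the Poisson law enter. For sparse signals and Poisson noise, \cite{Rag} gives risk bounds for random sensing matrices. Kabuli et al.\ \cite{Kab} estimate mutual information numerically for phase masks, and observe that optimally encoded measurements share a common level of sparsity. Proposition~\ref{prop:equal} proves a law of this kind for absorbing masks.

Several ideas that we use come from multiuser communication. The view of sparse recovery as multiple access is developed in \cite{JKR,SC}, and minima over sets of decoded users appear in \cite{BEK}. Lapidoth and Shamai \cite{LS} study the Poisson multiple-access channel, where each user has a separate codebook. They show that on-off inputs suffice and that the total throughput is bounded in the number of users. The function $C(c,b)$ below, with its maximum $0.58$, is the many-user limit of their throughput, and we claim no novelty for that number. The strip is a form of spatial coupling \cite{KRU}, and our test is related to the weighted scores of coupled group testing \cite{CGHL}. The delays are in the spirit of generalized time sharing \cite{Rim}. Removing sources one at a time is established practice in coded-mask astronomy \cite{Ham}.

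\section{Model}\label{sec:model}

We keep the far-field cyclic geometry of \cite{YTW} and change the statistics of the scene and the noise. Logarithms are natural.

\medskip\noindent\textbf{Scene.}
The cells are indexed by $\Omega=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_d}$, where $d$ is fixed, $n_1$ is the largest side and $n=|\Omega|$. The intensities $f_i$ are IID. With probability $1-q$ the cell is empty and $f_i=0$. Otherwise it holds a source, whose brightness has law $\pi$. The law $\pi$ is fixed and supported in an interval $[\beta_0,\beta_1]\subset(0,\infty)$. We let $B\sim\pi$ and write
\[
J=\E B,\qquad k=nq,\qquad L=\log(1/q).
\]
All limits are taken as $n\to\infty$ with $k\to\infty$ and $q\to0$, at arbitrary rates.

\medskip\noindent\textbf{Aperture.}
A mask is a vector $a\in[0,1]^\Omega$. Its transmissivity is $\rho=n^{-1}\sum_h a_h$. It is \emph{on-off} if all its entries are $0$ or $1$. In that case pixel $j$ \emph{sees} cell $i$ if $a_{i-j}=1$, and $k\rho$ is the mean number of sources seen by a pixel.

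\medskip\noindent\textbf{Imaging plane and noise.}
The pixels are also indexed by $\Omega$. Given the scene, they record independent counts
\begin{equation}\label{eq:model}
Y_j\sim\Poi(t\Lambda_j),\qquad \Lambda_j=b+\sum_i a_{i-j}f_i .
\end{equation}
The background $b\ge0$ accounts for counts that do not depend on the scene or the mask, and plays the role of thermal noise. We assume that either $b$ is constant, or $b\to\infty$ with $b/k\to W\in[0,\infty)$. The exposure $T=nt$ is the mean number of photons that a source of unit brightness sends through an empty aperture. We set
\[
T=\tau kL,\qquad\text{that is,}\qquad t=\tau qL,
\]
where $\tau>0$ is fixed.

\medskip\noindent\textbf{Mutual information.}
The positions of the sources have entropy $(1+o(1))kL$. We therefore study
\[
\MI(a)=\frac{I(f;Y)}{kL}.
\]

\medskip\noindent\textbf{Aperture types.}
A sequence of masks is \emph{crowded} if $b+k\rho\to\infty$. It is \emph{dilute} if $b$ is constant and $k\rho$ has a finite limit. Every sequence has a subsequence of one of these types. We use two random constructions.

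\smallskip\noindent\emph{Random on-off patterns:} the entries are IID $\Bern(p)$.

\smallskip\noindent\emph{Strip patterns:} let $\theta(i)=i_1/n_1\in[0,1)$ be the scaled first coordinate. Fix $c>0$ and $\omega\in(0,1/4)$, and put $\Hs=\{h:\theta(h)<\omega\}$. The entries in $\Hs$ are IID $\Bern(c/(\omega k))$, and the others are $0$. For these patterns $k\rho\to c$ in probability.

\section{Results}

All proofs are in Appendix~\ref{app}.

\subsection{General brightness distributions}

\subsubsection{Crowded apertures}

Define
\[
F(\gamma)=\E\min\{1,\ \tau\gamma B^2/2\}.
\]

\begin{propo}\label{prop:crowded}
Every crowded sequence of masks with
\[
\frac{k\rho(1-\rho)}{b+k\rho J}\to\gamma
\]
satisfies $\limsup\MI\le F(\gamma)$. If $b+kp\to\infty$ and $kp(1-p)/(b+kpJ)\to\gamma>0$, then random on-off patterns with parameter $p$ satisfy $\MI\to F(\gamma)$ in probability.
\end{propo}

\begin{remark}
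For IID Gaussian scenes, spectrally flat masks beat random masks of transmissivity $1/2$ \cite{YTW}. For sparse scenes, the proposition shows that this advantage vanishes to first order.
\end{remark}

\subsubsection{Dilute apertures}

Let $\Pi$ be a Poisson process on $[\beta_0,\beta_1]$ with intensity measure $c\pi$. It represents the sources seen by one pixel. A \emph{threshold set} is a half-line $U=(u,\infty)$ or $[u,\infty)$ with $u>0$. Put
\[
\Lambda=b+\sum_{x\in\Pi}x,\qquad
\Lambda_U=b+\sum_{x\in\Pi\cap U}x+c\,\E[B;\,B\notin U].
\]
Thus $\Lambda_U$ is the conditional mean of $\Lambda$ given the bright sources. With $\varphi(x)=x\log x$, define
\begin{equation}\label{eq:Psi}
\En_c(U)=\E\varphi(\Lambda)-\E\varphi(\Lambda_U),\qquad
\Psi(c)=\inf_U\big\{\pi(U)+\tau\,\En_c(U)\big\},
\end{equation}
where the infimum is over threshold sets. The first term in the braces pays for the positions of the bright sources. The second bounds the information that the photons carry about the faint ones.

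\begin{propo}\label{prop:dilute}
Let $b$ be constant and $0\le c<\infty$. Every sequence of masks with $k\rho\to c$ satisfies $\limsup\MI\le\Psi(c)$. Some sequence of on-off masks has $k\rho\to c$ and $\MI\to\Psi(c)$.
\end{propo}

For example, a pinhole with one open element has $c=0$, and $\Psi(0)=0$.

\subsubsection{The optimal aperture}

\begin{thm}\label{thm:main}
Consider the model of Section~\ref{sec:model}.
\begin{enumerate}
\item[(i)] If $b$ is constant, then
\[
\lim_{n\to\infty}\ \max_{a\in[0,1]^\Omega}\MI(a)=\sup_{c>0}\ \inf_U\big\{\pi(U)+\tau\,\En_c(U)\big\}.
\]
\item[(ii)] If $b\to\infty$ and $b/k\to W$, then
\[
\lim_{n\to\infty}\ \max_{a\in[0,1]^\Omega}\MI(a)=\E\min\Big\{1,\ \frac{\tau B^2}{2(\sqrt W+\sqrt{W+J})^2}\Big\}.
\]
Random on-off patterns attain this limit when $p$ is given by \eqref{eq:pstar} with $b/k$ in place of $W$.
\end{enumerate}
In both cases the limit is unchanged if the maximum is restricted to on-off masks.
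\end{thm}

\begin{remark}
Whether continuous-valued masks outperform binary ones is asked in \cite{YTW}, and \cite{ATYW} gives numerical evidence of a gain in linear estimation error at $n=13$. In the present model there is no first-order gain.
\end{remark}

\subsection{Equally bright sources}

When $B\equiv1$, formula \eqref{eq:Psi} reads $\Psi(c)=\min\{1,\tau C(c,b)\}$, where
\[
C(c,b)=\E\varphi(b+N)-\varphi(b+c),\qquad N\sim\Poi(c).
\]
Let $C^\star(b)=\sup_cC(c,b)$. Call a sequence of masks \emph{optimal} if it attains the limit in Theorem~\ref{thm:main}.

\begin{propo}\label{prop:equal}
Let $B\equiv1$ and let $b$ be constant. There is a critical background $b_0\in(1/6,1]$ with the following properties.
\begin{enumerate}
\item[(i)] If $b<b_0$, then $C^\star(b)>1/2$ and $C(\cdot,b)$ has a unique maximizer $c^\star(b)$. The function $c^\star$ is bounded on $[0,b_0)$. If $\tau C^\star(b)<1$, every optimal sequence has $k\rho\to c^\star(b)$.
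\item[(ii)] If $b>b_0$, then $C^\star(b)=1/2$. If $\tau<2$, every optimal sequence has $k\rho\to\infty$ and $\rho\to0$.
\end{enumerate}
\end{propo}

\begin{remark}
Numerically, $c^\star(0)\approx1.338$ and $C^\star(0)\approx0.5802$. So under pure shot noise the optimal transmissivity is about $1.338/k$. A half-open mask has $\limsup\MI\le\tau/4$ by Proposition~\ref{prop:crowded}. It therefore needs at least $2.32$ times the exposure to collect the same information. This applies in particular to uniformly redundant arrays.
\end{remark}

\begin{remark}
With unequal sources the gain of dilute over crowded masks is unbounded. Take $b=0$ and $\tau=2$. Let $B=\eps^{-2}$ with probability $\eps$, and $B=1$ otherwise. Crowded masks have $\gamma\le1/J\le\eps$, so $\limsup\MI\le2\eps$. On the other hand, a pixel behind a dilute mask sees no bright source with probability $e^{-c\eps}$. By Jensen's inequality, $\En_c(U)\ge e^{-c\eps}C(c(1-\eps),0)$ whenever $1\notin U$. Since $C^\star(0)>1/2$, it follows that $\Psi(c^\star(0))=1$ for small $\eps$.
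\end{remark}

\subsection{Recovery of the sources}

Suppose that $\pi$ has finite support, and identify each threshold set with the brightness levels that it contains. Define
\[
\tau^\star=\inf_{c>0}\ \max_{U:\,\pi(U)<1}\frac{1-\pi(U)}{\En_c(U)} .
\]
The \emph{$\omega$-margin} is the set of cells with $\theta(i)\notin[\omega,1-\omega)$.

\begin{propo}\label{prop:recovery}
Let $b$ be constant, let $\pi$ have finite support, and let $k=n^{o(1)}$. Suppose that the decoder is given the scene on the $\omega$-margin, for a fixed $\omega\in(0,1/4)$.
\begin{enumerate}
\item[(i)] Fix $c>0$ and suppose that the infimum in \eqref{eq:Psi} has a unique minimizer $U$. With a strip pattern, there is a decoder that, with probability tending to $1$, lists exactly the positions and brightnesses of the sources with brightness in $U$, using $O(n\log n)$ arithmetic operations.
\item[(ii)] If $\tau>\tau^\star$, then for a suitable $c$ this decoder recovers the whole scene. If $\tau<\tau^\star$ and $\omega$ is small enough, then no mask and no decoder recover the scene with probability tending to $1$.
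\end{enumerate}
\end{propo}

\begin{remark}
It is enough to block the margin from view, since the decoder can then simulate sources there and add their counts. The margin is used only in Proposition~\ref{prop:recovery}. Theorem~\ref{thm:main} assumes no side information.
\end{remark}

\section{Discussion and Future Work}

For sparse scenes, the rule \eqref{eq:pstar} is optimal under Poisson noise whenever the background grows, regardless of the brightness distribution. With a bounded background, it can pay to let each pixel see only a few sources. Some pixels are then much darker than others, and a decoder that knows which ones can weight their photons more heavily. A model that gives every pixel the same noise variance cannot show this effect.

Several questions remain. The results are first-order limits, and we give no rate of convergence. We do not know whether the strip is needed, that is, whether IID $\Bern(c/k)$ masks also attain $\Psi(c)$. The decoder is analyzed only for $k=n^{o(1)}$, because for larger $k$ one must control the propagation of errors. Finally, our methods do not give the optimum when a fixed positive fraction of the cells is occupied.

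\appendix
\section{Proofs}\label{app}

Let $\psi(x,y)=x\log(x/y)-x+y$. This function is nonnegative and jointly convex, and $D(\Poi(tx)\|\Poi(ty))=t\psi(x,y)$. If $X'$ is a conditional expectation of $X\ge0$, then $\E\psi(X,X')=\E\varphi(X)-\E\varphi(X')$. The Taylor expansion of $(1+u)\log(1+u)$ gives
\begin{equation}\label{eq:cubic}
\Big|\psi(x,y)-\frac{(x-y)^2}{2y}\Big|\le\frac{|x-y|^3}{2y^2}\qquad(x\ge0,\ y>0).
\end{equation}
By data processing, for any event $A$,
\begin{equation}\label{eq:event}
D(P\|Q)\ge P(A)\log\frac1{Q(A)}-\log2 .
\end{equation}
We also use that a sum of independent, centered, uniformly bounded variables with total variance $O(m)$, $m\ge1$, has $L^4$ norm $O(\sqrt m)$.

\subsection{The upper bounds in Propositions \ref{prop:crowded} and \ref{prop:dilute}}

Let $V$ be a discrete function of the scene, and let $\Lh_j\ge0$ be functions of $V$. We have $I(f;Y)\le H(V)+I(f;Y\mid V)$. Bounding the last term by the divergence from the product law $\bigotimes_j\Poi(t\Lh_j)$ gives
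\begin{equation}\label{eq:upper}
\MI\le\frac{H(V)}{kL}+\frac\tau n\sum_j\E\psi(\Lambda_j,\Lh_j).
\end{equation}
Fix a threshold set $U$ and $\delta>0$. Let $g_i=\lceil f_i/\delta\rceil$ if $f_i\in U$, and $g_i=0$ otherwise. Put $\hat f_i=\E[f_i\mid g_i]$. Then
\[
H(g)\le\pi(U)kL+O(k),\qquad \E(f_i-\hat f_i)^2\le q\big(\E[B^2;B\notin U]+\delta^2\big).
\]

\smallskip\noindent\emph{Dilute masks.}
Take $V=g$ and $\Lh_j=b+\sum_ia_{i-j}\hat f_i$. All pixels contribute equally to \eqref{eq:upper}, so fix $j$. Let $\chi_i\sim\Bern(a_{i-j})$ be independent of each other and of the scene. Put
\[
X=b+\sum_i\chi_if_i,\qquad X'=b+\sum_i\chi_i\hat f_i .
\]
Averaging $(X,X')$ over $\chi$ gives $(\Lambda_j,\Lh_j)$, and $X'=\E[X\mid\chi,g]$. By convexity,
\[
\E\psi(\Lambda_j,\Lh_j)\le\E\psi(X,X')=\E\varphi(X)-\E\varphi(X').
\]
The probabilities $\Pp(\chi_if_i\ne0)$ are at most $q$ and sum to $k\rho\to c$. So the nonzero values of $\chi_if_i$ converge in law to $\Pi$. On $\{g_i=0\}$ we have $\hat f_i=q\E[B;B\notin U]/(1-q\pi(U))$. Hence the terms of $X'$ with $g_i=0$ have a sum with mean $c\E[B;B\notin U]+o(1)$ and variance $O(q)$.

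Thus $X$ converges in law to $\Lambda$, and $X'$ converges to a variable within $\delta|\Pi|$ of $\Lambda_U$. Second moments are bounded, so the expectations of $\varphi$ converge. Letting $\delta\to0$ gives $\limsup\MI\le\pi(U)+\tau\En_c(U)$.

\smallskip\noindent\emph{Crowded masks.}
Put $m=b+k\rho J$, which tends to infinity. Let $\Gamma$ be the integer nearest to $\sum_i(f_i-\hat f_i)$, and take $V=(g,\Gamma)$. Since $\E\Gamma^2=O(k)$, we have $H(\Gamma)=O(\log k)$. Define
\[
\Lambda'_j=b+\sum_ia_{i-j}\hat f_i+\rho\Gamma,\qquad\Lh_j=\max\{\Lambda_j',m/2\}.
\]
Then $\Lambda_j-\Lambda'_j$ is within $1$ of $\sum_i(a_{i-j}-\rho)(f_i-\hat f_i)$, and $\sum_h(a_h-\rho)^2\le n\rho(1-\rho)$. It follows that $\Lambda_j-m$, $\Lambda_j'-m$ and $\Lh_j-m$ have $L^4$ norm $O(\sqrt m)$. Also $0\le\Lh_j-\Lambda'_j\le2(\Lambda'_j-m)^2/m$, which has $L^2$ norm $O(1)$. Using \eqref{eq:cubic}, the bound $|1/\Lh_j-1/m|\le2|\Lh_j-m|/m^2$ and H\"older's inequality, we get
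\[
\E\psi(\Lambda_j,\Lh_j)\le\frac{\E(\Lambda_j-\Lambda'_j)^2}{2m}+O(m^{-1/2})
\le\frac\gamma2\big(\E[B^2;B\notin U]+\delta^2\big)+o(1).
\]
Choose $U$ to consist of the brightnesses $x$ with $\tau\gamma x^2/2>1$, and let $\delta\to0$. Then \eqref{eq:upper} gives $\limsup\MI\le F(\gamma)$. \qed

\smallskip
Both $F$ and $\Psi$ are at most $1$. Passing to subsequences, we conclude that $\max_a\MI(a)\le1+o(1)$.

\subsection{The lower bound in Proposition \ref{prop:crowded}}

Put $m=b+kpJ$, $\nu=p(1-p)$ and $\bar a_h=a_h-p$. Since $k\nu/m\to\gamma>0$, we have $k\nu\to\infty$, and $1-p$ is bounded away from $0$. Let $\Ty$ be the event $|\sum_if_i-kJ|\le k^{2/3}$. Its probability tends to $1$, also given the value of any one $f_i$. Fix a cell $i$ and define
\[
S=\frac1m\sum_j\bar a_{i-j}(Y_j-tm),\qquad Z=\sum_j\bar a_{i-j}(\Lambda_j-m).
\]
Expanding $\Lambda_j$ gives
\[
Z=f_i\sum_h\bar a_h^2+\sum_{e\ne0}f_{i+e}\sum_h\bar a_h\bar a_{h+e}+p\Big(\sum_{i'}f_{i'}-kJ\Big)\sum_h\bar a_h .
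\]
For $e\ne0$ the sums $\sum_h\bar a_h\bar a_{h+e}$ are centered and have variance at most $2n\nu^2$. Those for $e$ and $e'$ are uncorrelated unless $e'=\pm e$. Given $f_i$, the second and third terms therefore have second moments $O(kn\nu^2)$ and $O(p^2kn\nu)$. Both are $O(q)(n\nu)^2$. The sums $\sum_h\bar a_h^2$ and $\sum_h\bar a_h$ have variance at most $n\nu=o(q)(n\nu)^2$. So for fixed $\eps>0$, and given $f_i$, Chebyshev's inequality shows that
\begin{equation}\label{eq:good}
|Z-f_in\nu|\le\eps n\nu,\qquad\Big|\sum_h\bar a_h\Big|\le\eps n\nu
\end{equation}
except with probability $O(q)$.

Suppose that \eqref{eq:good} and $\Ty$ hold. Since $\bar a_h^2=\nu+(1-2p)\bar a_h$, for large $n$ we have
\[
\sum_j\bar a_{i-j}^2\Lambda_j=\nu\sum_j\Lambda_j+(1-2p)\Big(Z+m\sum_h\bar a_h\Big)=(1+O(\eps))\,n\nu m .
\]
Moreover $tn\nu/m=(1+o(1))\tau\gamma L$. Given $(a,f)$, the mean of $S$ is thus within $(\eps+o(1))\tau\gamma L$ of $f_i\tau\gamma L$, and its variance is $O(L)$. If $f_i=0$ and $0\le x\le\beta_1$, then
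\[
\log\E[e^{xS}\mid a,f]=t\sum_j\Big(\Lambda_j\big(e^{x\bar a_{i-j}/m}-1\big)-x\bar a_{i-j}\Big)=\tau\gamma L\big(x^2/2+O(\eps)\big).
\]
Let $A_x=\Ty\cap\{S\ge(x-2\eps)\tau\gamma L\}$. Uniformly in $x\in[\beta_0,\beta_1]$, the inequalities of Chebyshev and Chernoff give
\[
\Pp(A_x\mid f_i=x)\to1,\qquad\Pp(A_x)\le O(q)+q^{\tau\gamma x^2/2-O(\eps)} .
\]
The event $A_x$ is determined by $\mathcal O=(Y,a,\one_\Ty)$. Since the $f_i$ are independent, \eqref{eq:event} yields
\[
I(f;Y\mid a)+\log2\ge\sum_iI(f_i;\mathcal O)\ge\sum_iq\!\int\! D(P_{\mathcal O\mid f_i=x}\|P_{\mathcal O})\,\pi(dx)\ge kL\big(F(\gamma)-O(\eps)-o(1)\big).
\]
Hence $\liminf\E\MI(a)\ge F(\gamma)$. Since $\rho/p\to1$ in probability, the upper bound shows that $\Pp(\MI(a)>F(\gamma)+\eps)\to0$ for every $\eps>0$. As $\MI$ is uniformly bounded, it converges to $F(\gamma)$ in probability. \qed

\subsection{The lower bound in Proposition \ref{prop:dilute}}\label{sec:strip}

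The case $c=0$ is trivial, so let $c>0$. In Steps 1--3 we assume that $b>0$ and that $\pi$ has finitely many levels $x_1<\dots<x_R$, with probabilities $\pi_r>0$. Step 4 removes these assumptions.

\medskip\noindent\emph{Step 1: choice of the delays.}
For $\alpha\in[0,1]^R$, let $N_r\sim\Poi(c\pi_r\alpha_r)$ be independent, and put
\[
\Lambda^\alpha=b+\sum_rx_r\big(N_r+c\pi_r(1-\alpha_r)\big).
\]
This is the predicted intensity at a pixel when a fraction $\alpha_r$ of its view has been searched for sources of level $r$. Define
\[
\Phi(\alpha)=\E\varphi(\Lambda^\alpha),\qquad G(\alpha,x)=\E\psi(\Lambda^\alpha+x,\Lambda^\alpha).
\]
Differentiating the Poisson weights and the deterministic term gives
\begin{equation}\label{eq:grad}
\partial_r\Phi(\alpha)=c\pi_r\,\E\big[\varphi(\Lambda^\alpha+x_r)-\varphi(\Lambda^\alpha)-x_r\varphi'(\Lambda^\alpha)\big]=c\pi_rG(\alpha,x_r).
\end{equation}
The function $G$ is continuous, and strictly increasing in $x>0$. It is nondecreasing in $\alpha$. Indeed, for $\alpha\le\alpha'$ we can realize $\Lambda^\alpha$ as a conditional expectation of $\Lambda^{\alpha'}$, and $y\mapsto\psi(y+x,y)$ is convex.

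For $s\in\mathbb R^R$ and $y\in\mathbb R$, let $\alpha_r(y)=\min\{1,\max\{0,y+s_r\}\}$. Put
\[
\kappa_r(s)=\tau c\int_0^1G\big(\alpha(v-s_r),x_r\big)\,dv .
\]

\begin{lem}\label{lem:delay}
There are $s\in\mathbb R^R$ and a threshold set $U$, viewed as a set of indices, such that $\kappa_r(s)\ge1$ for $r\in U$, $s_r\ge s_{r'}+1$ for $r\in U$ and $r'\notin U$, and
\begin{equation}\label{eq:match}
\sum_r\pi_r\min\{1,\kappa_r(s)\}=\pi(U)+\tau\En_c(U).
\end{equation}
\end{lem}

\begin{proof}
Map the cube $[0,R+1]^R$ to itself by sending each $s_r$ to the point of $[0,R+1]$ nearest to $s_r+\kappa_r(s)-1$. By Brouwer's theorem this map has a fixed point $s$. There, $s_r>0$ implies $\kappa_r\ge1$, and $s_r<R+1$ implies $\kappa_r\le1$.

One of the $R+1$ intervals $(l,l+1)$, $l=0,\dots,R$, contains no $s_r$. Let $U=\{r:s_r\ge l+1\}$. Then $\kappa_r\ge1$ on $U$, $\kappa_r\le1$ off $U$, and $\alpha(-l)=\one_U$. For $v\in[0,1]$ we have $\alpha(v-s_r)\le\one_U$ if $r\in U$, and $\alpha(v-s_r)\ge\one_U$ if $r\notin U$. So for $r\in U$ and $r'\notin U$,
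\[
\tau c\,G(\one_U,x_r)\ge\kappa_r\ge1\ge\kappa_{r'}\ge\tau c\,G(\one_U,x_{r'}).
\]
This forces $x_r>x_{r'}$, so $U$ is a threshold set.

As $y$ runs from $-l$ to $1$, the coordinates of $\alpha(y)$ in $U$ stay equal to $1$. Each other coordinate $r$ rises from $0$ to $1$ at unit speed on $[-s_r,1-s_r]$. Integrating \eqref{eq:grad} along this path gives
\[
\sum_{r\notin U}\pi_r\kappa_r=\tau\big(\Phi(1,\dots,1)-\Phi(\one_U)\big)=\tau\En_c(U),
\]
which proves \eqref{eq:match}.
\end{proof}

\medskip\noindent\emph{Step 2: a test for one source.}
Fix $s$ and take a strip pattern, with $p=c/(\omega k)$. Let $\xi_{ir}=\one\{f_i=x_r\}$, and give the pair $(i,r)$ the \emph{time} $\theta(i)-\omega s_r$. A source at $i$ of level $r$ has the time of that pair.

Let $\Ty$ now be the set of scenes such that, for every $r$ and every interval $I\subset[0,1)$,
\[
\big|\#\{i:\theta(i)\in I,\ f_i=x_r\}-k\pi_r|I|\big|\le k^{2/3}+2k/n_1 .
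\]
The right side is $o(k)$. By Kolmogorov's maximal inequality $\Pp(\Ty)\to1$, also given the value of any one $f_i$.

Fix a pair $(i,r)$ with $i$ outside the $\omega$-margin. For $h\in\Hs$, put $v_h=\theta(h)/\omega$ and $\alpha^h=\alpha(v_h-s_r)$. Let $N_{h,r'}$ be the number of sources of level $r'$, at cells other than $i$, that are seen by pixel $i-h$ and are strictly earlier than $(i,r)$. Define
\[
\Lh_h=b+\sum_{r'}x_{r'}\big(N_{h,r'}+c\pi_{r'}(1-\alpha^h_{r'})\big),\qquad w_h=\log\Big(1+\frac{x_r}{\Lh_h}\Big),
\]
\[
S_{ir}=\sum_{h\in\Hs}a_h\,(w_hY_{i-h}-tx_r).
\]
The test \emph{accepts} if $|S_{ir}-\kappa_rL|\le\eps L$. It uses only the mask, the counts and the variables $\xi_{i'r'}$ with strictly earlier times.

\begin{lem}\label{lem:test}
For every small enough $\eps>0$ there is $\eta>0$ such that the following hold, uniformly over $f\in\Ty$ and over $i$ outside the margin. Probabilities are over the mask and the counts.
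\begin{enumerate}
\item[(a)] If $f_i\ne0$, then with probability $1-O(q^\eta)$ the test accepts if and only if $f_i=x_r$.
\item[(b)] If $f_i=0$, the test accepts with probability $O(q^2+q^{\kappa_r-2\eps})$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $f\in\Ty$. Let $E=\{e\ne0:f_{i+e}\ne0\}$, so that $|E|p=O(1)$. Put
\[
M_h=\sum_{e\in E}a_{h+e},\qquad\Lambda^\circ_h=b+\sum_{e\in E}a_{h+e}f_{i+e}.
\]
Then $\Lambda_{i-h}=\Lambda_h^\circ+a_hf_i$. Consider the following functions of the mask:
\[
Z_1=\sum_{h\in\Hs}a_h(\Lambda^\circ_h+f_i)w_h,\qquad Z_2=\sum_{h\in\Hs}a_h\Lambda_h^\circ/\Lh_h,\qquad Z_3=\sum_{h\in\Hs}a_h .
\]
Each has the form $Z=\sum_ha_hz_h$, where $z_h$ depends only on $(a_{h+e})_{e\in E}$. In particular $z_h$ is independent of $a_h$. Since $\Lh_h\ge b>0$, we have $0\le z_h\le K(1+M_h)$ for a constant $K$.

\smallskip\emph{Means.}
Let $j=i-h$. Since $i$ is outside the margin, $\theta(j)=\theta(i)-\omega v_h$. The cells that $j$ can see are those with $\theta\in[\theta(j),\theta(j)+\omega)$, an interval inside $[0,1)$. A source of level $r'$ at $i'$ is earlier than $(i,r)$ exactly when
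\[
\theta(i')<\theta(j)+\omega(v_h+s_{r'}-s_r).
\]
This condition selects a fraction $\alpha^h_{r'}$ of the interval.

For fixed $h$, distinct sources use distinct mask entries. So the numbers of earlier sources and of remaining sources of each level seen by $j$ are independent binomial variables. By the definition of $\Ty$, their means are $c\pi_{r'}\alpha^h_{r'}+o(1)$ and $c\pi_{r'}(1-\alpha^h_{r'})+o(1)$. Hence, uniformly in $h$, we have $\E[\Lambda_h^\circ\mid(N_{h,r'})_{r'}]=\Lh_h+o(1)$, and the law of $\Lh_h$ is within $o(1)$ of that of $\Lambda^{\alpha^h}$ in total variation.

The function $y\mapsto(y+f_i)\log(1+x_r/y)$ is bounded on $[b,\infty)$, and $qp|\Hs|\to c$. Summing over $h$ produces Riemann sums in $v$, and we obtain
\begin{equation}\label{eq:means}
q\E Z_2\to c,\qquad q\E Z_3\to c,\qquad\tau q\,\E(Z_1-x_rZ_3)=\mu_r(f_i)+o(1),
\end{equation}
where
\[
\mu_r(x)=\tau c\int_0^1\E\Big[\big(\Lambda^{\alpha(v-s_r)}+x\big)\log\Big(1+\frac{x_r}{\Lambda^{\alpha(v-s_r)}}\Big)-x_r\Big]dv .
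\]
The function $\mu_r$ is strictly increasing and $\mu_r(x_r)=\kappa_r$. We take $\eps$ so small that $|\mu_r(x_{r'})-\kappa_r|>2\eps$ whenever $r'\ne r$.

\smallskip\emph{Concentration.}
Let $\Delta_u$ be the change in $Z$ when $a_u$ is switched from $0$ to $1$. Only the terms $h=u$ and $h\in u-E$ are affected, so
\[
|\Delta_u|\le K(1+M_u)+K\sum_{e\in E}a_{u-e}(2+M_{u-e}).
\]
Put $M'_u=\sum_{e\in E}a_{u-e}$. By H\"older's inequality,
\[
\E\Big(\sum_{e\in E}a_{u-e}(2+M_{u-e})\Big)^4\le\sum_{e\in E}\E\big[a_{u-e}(M'_u)^3(2+M_{u-e})^4\big].
\]
Given $a_{u-e}=1$, each of $M_u'-1$ and $M_{u-e}$ is stochastically dominated by a binomial variable with parameters $|E|$ and $p$. That variable has bounded moments of every order. By the Cauchy--Schwarz inequality, the last sum is $O(|E|p)=O(1)$. Thus $\|\Delta_u\|_4=O(1)$.

Reveal the entries $a_u$, $u\in\Hs$, one at a time, and let $\mathcal F_u$ be generated by the entries before $u$. The martingale differences of $Z$ are $X_u=(a_u-p)\E[\Delta_u\mid\mathcal F_u]$. The Burkholder--Rosenthal inequality \cite{Burk} states that, for martingale differences and an absolute constant $K'$,
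\[
\E\Big|\sum_uX_u\Big|^4\le K'\Big(\Big\|\sum_u\E[X_u^2\mid\mathcal F_u]\Big\|_2^2+\sum_u\E X_u^4\Big).
\]
Here $\|\E[X_u^2\mid\mathcal F_u]\|_2\le p\|\Delta_u\|_4^2$ and $\E X_u^4\le p\|\Delta_u\|_4^4$. Since $p|\Hs|=O(1/q)$, we get $\E|Z-\E Z|^4=O(q^{-2})$. So for any fixed $\eps'>0$,
\[
\Pp\big(q|Z-\E Z|>\eps'\big)=O(q^2).
\]
Recall that $t=\tau qL$. Together with \eqref{eq:means}, this shows that, except with probability $O(q^2)$, the mask satisfies
\begin{equation}\label{eq:goodmask}
|t(Z_1-x_rZ_3)-\mu_r(f_i)L|\le\eps L/2,\qquad tx_r(Z_2-Z_3)\le\eps L,\qquad tZ_1=O(L).
\end{equation}

\smallskip\emph{Counts.}
Fix a mask satisfying \eqref{eq:goodmask}. The weights $w_h$ are now bounded constants, and the counts are independent. The mean of $S_{ir}$ is $t(Z_1-x_rZ_3)$, and for $|u|\le1$,
\[
\log\E e^{u(S_{ir}-\E S_{ir})}=t\sum_ha_h\Lambda_{i-h}(e^{uw_h}-1-uw_h)=O(u^2tZ_1)=O(u^2L).
\]
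By Chernoff's bound, $|S_{ir}-\E S_{ir}|\le\eps L/2$ except with probability $2q^\eta$, for some $\eta\in(0,1)$. This proves (a). If $f_i=0$, then
\[
\log\E e^{S_{ir}}=t\sum_ha_h\big(\Lambda_h^\circ(e^{w_h}-1)-x_r\big)=tx_r(Z_2-Z_3)\le\eps L .
\]
Markov's inequality gives $\Pp(S_{ir}\ge(\kappa_r-\eps)L)\le q^{\kappa_r-2\eps}$, which proves (b).
\end{proof}

\medskip\noindent\emph{Step 3: the chain rule.}
For $i$ outside the margin, let $A_{ir}$ be the event that $f\in\Ty$ and the test for $(i,r)$ accepts. By Lemma~\ref{lem:test},
\[
\Pp(A_{ir}\mid\xi_{ir}=1)\to1,\qquad\Pp(A_{ir})=O(q+q^{\kappa_r-2\eps}).
\]
Hence \eqref{eq:event} gives
\[
I(\xi_{ir};\one_{A_{ir}})\ge q\pi_rL\big(\min\{1,\kappa_r\}-2\eps-o(1)\big).
\]
Order all pairs by time, breaking ties arbitrarily. The event $A_{ir}$ is determined by $\mathcal O=(Y,a,\one_\Ty)$ and the preceding variables $\xi_{i'r'}$. The chain rule for entropy therefore gives
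\[
H(f\mid\mathcal O)\le\sum_{i,r}H(\xi_{ir})-\sum_{i\notin\text{margin}}\ \sum_rI(\xi_{ir};\one_{A_{ir}}).
\]
The chain rule conditions on the true earlier variables, so no errors propagate. Next, $\sum_{i,r}H(\xi_{ir})\le H(f)+k$, because $-(1-x)\log(1-x)\le x$. Finally $I(f;Y\mid a)\ge I(f;\mathcal O)-\log2$. Since $\eps$ is arbitrary,
\begin{equation}\label{eq:lower}
\liminf\E\MI(a)\ge(1-2\omega)\sum_r\pi_r\min\{1,\kappa_r\}.
\end{equation}
Recall that $\MI$ is uniformly bounded and that $k\rho\to c$ in probability. So some deterministic sequence of on-off masks with $k\rho\to c$ satisfies the same bound. Take $s$ and $U$ from Lemma~\ref{lem:delay}, and let $\omega\to0$ along a diagonal sequence. We obtain $\liminf\MI\ge\pi(U)+\tau\En_c(U)\ge\Psi(c)$. Comparison with the upper bound also shows that the set $U$ of Lemma~\ref{lem:delay} is a minimizer in \eqref{eq:Psi}.

\medskip\noindent\emph{Step 4: general $\pi$ and $b$.}
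Fix $\delta\in(0,1/2)$. Round each brightness down to the grid $\beta_0+\delta\mathbb Z$, and call the resulting scene $f^-$. Split the counts as $Y=Y^-+Y'$, where $Y^-$ follows \eqref{eq:model} for the scene $f^-$ and $Y'$ counts the remaining photons. Then
\[
I(f^-;Y^-)\le I(f;Y)+\sum_jH(Y'_j\mid Y_j).
\]
Bound each conditional entropy by the cross-entropy with the binomial law of parameters $Y_j$ and $\delta$. This gives
\[
H(Y'_j\mid Y_j)\le\E Y'_j\log\frac1\delta+\E Y_j^-\log\frac1{1-\delta}.
\]
We have $\E Y_j'\le tk\rho\delta$ and $\E Y_j^-\le t(b+k\rho J)$. So when $k\rho\to c$, the sum over $j$ is $O(\delta\log(1/\delta))\,kL$.

Raising the background to $b+\delta$ adds independent counts and cannot increase $I(f^-;Y^-)$. Let $\Psi_\delta$ be the function \eqref{eq:Psi} for the rounded brightness law and background $b+\delta$. Steps 1--3 now give on-off masks with
\[
\liminf\MI\ge\Psi_\delta(c)-O(\delta\log(1/\delta)).
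\]
A threshold condition on the rounded brightness is also a threshold condition on $B$. Under the natural coupling, $\Lambda$ and $\Lambda_U$ change by at most $\delta(|\Pi|+c+1)$, and both are $O(1+|\Pi|)$. By dominated convergence, $\En_c(U)$ changes by $o(1)$ as $\delta\to0$, uniformly in $U$. Hence $\liminf_{\delta\to0}\Psi_\delta(c)\ge\Psi(c)$, and a diagonal sequence completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

(i) Let $m=b+cJ$, the common mean of $\Lambda$ and $\Lambda_U$. Their third absolute central moments are $O(c^{3/2})$ as $c\to\infty$. By \eqref{eq:cubic}, uniformly in $U$,
\[
\En_c(U)=\E\psi(\Lambda,m)-\E\psi(\Lambda_U,m)=\frac{c\,\E[B^2;B\notin U]}{2m}+O(c^{-1/2}).
\]
Hence $\Psi(c)\to F(1/J)$ as $c\to\infty$. Any sequence of masks has a subsequence that is dilute, or crowded with some limit $\gamma\le1/J$. In either case $\limsup\MI\le\sup_c\Psi(c)$ along that subsequence. Proposition~\ref{prop:dilute} gives the matching lower bound with on-off masks.

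(ii) Every sequence is crowded. For $W_n=b/k$, the maximum of $\rho(1-\rho)/(W_n+\rho J)$ over $\rho$ is $(\sqrt{W_n}+\sqrt{W_n+J})^{-2}$. It is attained at the value \eqref{eq:pstar} with $W_n$ in place of $W$. Now apply Proposition~\ref{prop:crowded}. \qed

\subsection{Proof of Proposition \ref{prop:equal}}

We start from
\[
\varphi(x)=\int_0^\infty\big(e^{-ux}-1+x(1-e^{-u})\big)\frac{du}{u^2}.
\]
This holds because both sides have second derivative $1/x$ and vanish at $0$ and $1$. By Fubini's theorem,
\begin{equation}\label{eq:laplace}
C(c,b)=\int_0^\infty e^{-bu}\big(e^{-c(1-e^{-u})}-e^{-cu}\big)\frac{du}{u^2}=c\int_0^\infty e^{-cv}w(v)\,dv,
\qquad w(v)=\int_v^{\sigma}\frac{e^{-bu}}{u^2}\,du .
\end{equation}
Here $\sigma=-\log(1-v)$ for $v<1$, and $\sigma=\infty$ for $v\ge1$. The function $w$ is continuous and bounded, with $w(0+)=1/2$, and it decreases to $0$ on $[1,\infty)$. So $C$ tends to $0$ as $c\to0$ and to $1/2$ as $c\to\infty$. It is continuous, and strictly decreasing in $b$.

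\smallskip\noindent\emph{Shape of $w$.}
On $(0,1)$ we have $w'(v)=e^{(1-b)\sigma}/\sigma^2-e^{-bv}/v^2$. This has the sign of $Q(\sigma)-b$, where
\[
Q(\sigma)=\frac{2\log\big(\sinh(\sigma/2)/(\sigma/2)\big)}{\sigma-1+e^{-\sigma}} .
\]
The numerator and the denominator vanish at $0$, together with their first derivatives. The ratio of their second derivatives is
\[
2\cdot\frac{2\cosh\sigma-2-\sigma^2}{\sigma^4}\cdot\Big(\frac{\sigma}{1-e^{-\sigma}}\Big)^2,
\]
which increases strictly from $1/6$. By two applications of the monotone form of l'H\^opital's rule, $Q$ increases strictly from $1/6$, and its limit at infinity is $1$. So on $(0,\infty)$ the function $w$ decreases, then increases, then decreases. The first stretch is empty exactly when $b\le1/6$, and the second exactly when $b\ge1$.

\smallskip\noindent\emph{Uniqueness.}
Suppose that $y=C^\star(b)>1/2$. The supremum is attained at some finite $c_1>0$, and $\{w>y\}$ is a nonempty bounded interval $(v_1,v_2)$. The function
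\[
\frac{C(c,b)-y}{c}=\int_0^\infty e^{-cv}(w(v)-y)\,dv
\]
vanishes at $c_1$ together with its derivative. So $e^{-c_1v}(w(v)-y)$ integrates to zero against every affine function. For $c\ne c_1$, let $\ell$ be the affine function that agrees with $e^{-(c-c_1)v}$ at $v_1$ and $v_2$. Then
\[
\frac{C(c,b)-y}{c}=\int_0^\infty e^{-c_1v}\big(e^{-(c-c_1)v}-\ell(v)\big)\big(w(v)-y\big)\,dv<0,
\]
because by strict convexity the last two factors have opposite signs. So $c_1$ is the only maximizer.

\smallskip\noindent\emph{The transition.}
Put $b_0=\sup\{b:C^\star(b)>1/2\}$. At $b=1/6$ we have $w>1/2$ on $(0,1)$, so \eqref{eq:laplace} exceeds $1/2$ for large $c$. By continuity, $b_0>1/6$. For $b\ge1$ we have $w<1/2$ everywhere, so $b_0\le1$. By strict monotonicity in $b$, we have $C^\star(b)>1/2$ for $b<b_0$, and $C(c,b)<1/2$ for all $c$ when $b>b_0$.

To bound $c^\star$, fix $b_1\in(1/6,b_0)$. At $b_1$ we have $w<1/2$ near $0$. So for all large $c$ and all $b\ge b_1$, we have $C(c,b)\le C(c,b_1)<1/2$. For all large $c$ and all $b\le b_1$, we have $C(c,b)\le C(c,0)<C^\star(b_1)\le C^\star(b)$. Hence $c^\star$ is bounded on $[0,b_0)$.

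Finally, suppose that $\tau C^\star(b)<1$, and take an optimal sequence. Along a subsequence with $k\rho\to c<\infty$, Proposition~\ref{prop:dilute} forces $C(c,b)=C^\star(b)$. Along one with $k\rho\to\infty$ and $\rho\to\rho_0$, Proposition~\ref{prop:crowded} forces $(1-\rho_0)/2\ge C^\star(b)$. The claims about $\rho$ follow. \qed

\subsection{Proof of Proposition \ref{prop:recovery}}

(i) Choose $\tau'<\tau$ and $b'>b$ so close to $\tau$ and $b$ that $U$ is still the unique minimizer for $(\tau',b')$. The decoder raises the background to $b'$ by adding simulated counts. Take $s$ from Lemma~\ref{lem:delay} for $(\tau',b')$. By the end of Step 3, the threshold set in that lemma is $U$. At the actual exposure we then have $\kappa_r\ge\tau/\tau'>1$ for $r\in U$. Choose $\eps$ small, with $\tau/\tau'-2\eps>1$.

The decoder runs the tests for the pairs $(i,r)$ with $r\in U$ and $i$ outside the margin, in order of time. It uses the known margin and its own earlier decisions in place of the earlier variables $\xi_{i'r'}$. Levels $r'\notin U$ are never needed, because $s_r\ge s_{r'}+1$ makes $N_{h,r'}=0$.

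The first wrong decision is an error of a test whose inputs are correct. For $f\in\Ty$, Lemma~\ref{lem:test} bounds the probability of such an error by
\[
O(kq^\eta)+O\big(nq^2+nq^{\tau/\tau'-2\eps}\big).
\]
This tends to $0$, since $nq=k=n^{o(1)}$.

For the running time, note that with probability tending to $1$ there are $O(kL)$ photons and $O(n/k)$ holes. Only pixels with a nonzero count contribute to $\sum_ha_hw_hY_{i-h}$, so all the tests together have $O(nL)$ terms. For each pixel the decoder stores the total brightness of the sources found so far that it sees, and each term then costs $O(1)$ operations. Each source causes $O(n/k)$ updates. Sorting the times costs $O(n\log n)$.

(ii) If $\tau>\tau^\star$, there is $c$ with $\pi(U)+\tau\En_c(U)>1$ whenever $\pi(U)<1$. The set of all levels is then the unique minimizer, and (i) applies.

Now let $\tau<\tau^\star$, and let $\pi_1$ be the probability of the faintest level. For each $c$ there is $U$ with $1-\pi(U)\ge\pi_1$ and $\tau^\star\En_c(U)\le1-\pi(U)$. By Theorem~\ref{thm:main},
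\[
\limsup\max_a\MI(a)\le1-\pi_1(1-\tau/\tau^\star).
\]
Suppose that a decoder succeeds with probability tending to $1$. Let $f'=f$ if it fails, and $f'=0$ otherwise. By the Cauchy--Schwarz inequality, $f'$ has $o(k)$ nonzero entries on average, so $H(f')\le\sum_iH(f'_i)=o(kL)$. The scene is determined by the decoder's output, the indicator of failure and $f'$. The scene has entropy $(1+o(1))kL$ and its restriction to the margin has entropy $(2\omega+o(1))kL$. Hence $\liminf\MI\ge1-2\omega$. This is impossible when $2\omega<\pi_1(1-\tau/\tau^\star)$. \qed

\end{document}
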